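# A short proof of Kahale's large deviation bound for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahale bounded the upper tail of the number of visits that a finite irreducible reversible Markov chain makes to a set, in terms of the second largest eigenvalue, assumed nonnegative. We give a short proof of his theorem, with the same optimal decay rate and the same dependence on the initial distribution. The proof applies the spectral gap inequality once, to one explicit function. It needs no Perron–Frobenius theory, operator norm or auxiliary chain. It does not use reversibility either, provided the spectral gap is defined by the quadratic form of the chain.

## 1 Introduction

Consider an irreducible Markov chain $X_1,X_2,\ldots$ on a finite set $V$. Write $P$ for its transition matrix, $\pi$ for its stationary distribution and $q$ for the law of $X_1$. Fix $A\subset V$ with $0<\pi(A)<1$, and let $S_l=\chi_A(X_1)+\cdots+\chi_A(X_l)$ count the visits to $A$. Improving on Gillman [3], Kahale [8, Theorem 3.1] proved that if $P$ is reversible with second largest eigenvalue $\lambda_1\ge0$, and $1<\beta<1/\pi(A)$, then $\Pr[S_l\ge\beta\pi(A)l]$ decays exponentially at an explicit rate. He also showed that this is the best rate that depends only on $\beta$, $\pi(A)$ and $\lambda_1$. The theorem allows any $q$ and makes no assumption on the negative eigenvalues.

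Kahale's proof follows Chernoff's method [1] and estimates $\mathrm E[e^{\theta S_l}]$ in four steps.

1. Symmetrization and the Perron–Frobenius theorem bound it through the largest eigenvalue of a tilted version of $P$.
2. This eigenvalue is compared with the corresponding one for the chain $\lambda_1I+(1-\lambda_1)\mathbf 1\pi^T$.
3. A second use of Perron–Frobenius theory reduces that chain to two states.
4. The characteristic equation is solved for $\theta$, and the chosen root is checked to be the larger one.

León and Perron [9] treat $[0,1]$-valued functions by keeping steps 1 and 2 and using a convex ordering in step 3. The shortest argument we know in this line is due to Kachaiev [7], who replaces step 3 by a resolvent criterion proved with the Cauchy–Schwarz inequality. His theorem is a Hoeffding-type bound for stationary chains with a two-sided spectral gap. To reach Kahale's theorem with his criterion, one would still go through steps 1 and 2. The moment methods of [5, 11] also assume a two-sided gap and a stationary start.

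Here we prove Kahale's theorem without estimating any eigenvalue or operator norm. We collect the generating functions of $S_0,\ldots,S_{l-1}$, viewed as functions of the starting state, together with a reweighted initial density. We then apply the spectral gap inequality to the square root of the sum of their squares. All the intermediate times cancel, and what remains is the required bound on the generating function of $S_l$. The formula for the rate comes from one use of $2st\le s^2+t^2$.

Section 2 fixes notation. Section 3 proves the theorem and then credits its ingredients. The theorem leaves a multiplicative constant unspecified, and Section 4 shows that our method also gives the value that Kahale's proof produces for reversible chains.

## 2 Preliminaries

For real functions $f,g$ on $V$, put
$$\langle f,g\rangle=\sum_{v}\pi(v)f(v)g(v),\qquad \|f\|^2=\langle f,f\rangle,\qquad (Pf)(u)=\sum_vP(u,v)f(v).$$
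Products and quotients of functions are taken pointwise. Throughout, $\lambda\in[0,1)$ is a number such that
$$\langle f,Pf\rangle\le\lambda\|f\|^2\quad\text{whenever }\langle f,\mathbf 1\rangle=0. \tag{1}$$
If $P$ is reversible, Eq. 1 holds with $\lambda_1$ in place of $\lambda$, by the variational description of the second eigenvalue. Kahale's setting is therefore the case where $P$ is reversible and $\lambda=\lambda_1$. We do not assume reversibility until Section 4.

Any function $h$ can be written as $\langle h,\mathbf 1\rangle\mathbf 1+f$ with $\langle f,\mathbf 1\rangle=0$. Since $P\mathbf 1=\mathbf 1$ and $\langle\mathbf 1,Pf\rangle=\langle\mathbf 1,f\rangle=0$, Eq. 1 becomes the spectral gap inequality
$$\langle h,Ph\rangle\le\lambda\|h\|^2+(1-\lambda)\langle h,\mathbf 1\rangle^2. \tag{2}$$

## 3 Proof of main result

Set
$$p=\pi(A),\qquad a=\lambda+p-\lambda p,\qquad b=1-p+\lambda p,\qquad N=\Big(\sum_{v}\frac{q(v)^2}{\pi(v)}\Big)^{1/2}.$$
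Then $1-a=(1-\lambda)(1-p)$ and $1-b=(1-\lambda)p$. In particular $0<a,b<1$ and $a+b=1+\lambda$.

**Theorem 3.1** (Kahale [8] for reversible $P$). *Suppose that Eq. 1 holds with $0\le\lambda<1$, and let $1<\beta<1/p$. There is a constant $c$, depending only on $\beta$, $p$ and $\lambda$, such that for every initial distribution $q$ and every integer $l\ge1$,*
$$\Pr[S_l\ge\beta pl]\le c\,N\alpha^l,\qquad\text{where}\quad \alpha=\min_{\mu\ge1}\ \mu\left(\frac{a\mu-\lambda}{\mu^2-b\mu}\right)^{\beta p}<1.$$

We use two lemmas. The first turns Eq. 2 into a bound by a weighted sum of squares. The second applies that bound to our test function.

Fix $\mu\ge1$, and let $r=(a\mu-\lambda)/(\mu^2-b\mu)$ be the fraction in the theorem. Since $\lambda=a+b-1$,
$$\mu r=a+\frac{(1-a)(1-b)}{\mu-b}. \tag{3}$$
The right-hand side lies in $(a,1]$, so $0<r\le1$. Let $w$ be the function equal to $r$ on $A$ and to $1$ elsewhere, and put
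$$W(h)=\sum_v\pi(v)w(v)h(v)^2.$$

**Lemma 3.2** *Every real function $h$ on $V$ satisfies $\langle h,Ph\rangle\le\mu W(h)$.*

**Proof** Let $x=\|h\chi_A\|$ and $y=\|h\chi_{V-A}\|$. By Cauchy–Schwarz, $|\langle h,\mathbf 1\rangle|\le\sqrt p\,x+\sqrt{1-p}\,y$. Substituting this in Eq. 2 and then using $2st\le s^2+t^2$, we get
$$\begin{aligned}
\langle h,Ph\rangle&\le ax^2+2\sqrt{(1-a)(1-b)}\,xy+by^2\\
&\le ax^2+\frac{(1-a)(1-b)}{\mu-b}\,x^2+(\mu-b)y^2+by^2.
\end{aligned}$$
By Eq. 3, the last line equals $\mu(rx^2+y^2)=\mu W(h)$. $\Box$

**Lemma 3.3** *For every $l\ge1$, we have $\mathrm E[r^{-S_l}]\le 2N\mu^l/\sqrt r$.*

**Proof** Let $f_m(v)=\mu^{-m}\,\mathrm E_v[r^{-S_m}]$, where $\mathrm E_v$ refers to the chain started at $X_1=v$, and $S_0=0$. Then $f_0=\mathbf 1$, and conditioning on $X_2$ gives
$$Pf_{m-1}=\mu wf_m,\qquad\text{hence}\qquad\langle f_m,Pf_{m-1}\rangle=\mu W(f_m)\qquad(m\ge1). \tag{4}$$
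Define
$$g=\frac{\sqrt r}{N}\cdot\frac{q}{\pi w},\qquad h=\sqrt{f_0^2+\cdots+f_{l-1}^2+g^2}.$$
Since $r\le w\le1$, we have $W(g)\le1$ and $W(f_0)\le1$.

For any states $u$ and $v$, the vectors $(f_1(u),\ldots,f_{l-1}(u),g(u))$ and $(f_0(v),\ldots,f_{l-1}(v))$ have Euclidean lengths at most $h(u)$ and $h(v)$. Therefore
$$\sum_{m=1}^{l-1}f_m(u)f_{m-1}(v)+g(u)f_{l-1}(v)\le h(u)h(v).$$
Multiply by $\pi(u)P(u,v)\ge0$ and sum over $u$ and $v$. By Eq. 4 and Lemma 3.2,
$$\mu\sum_{m=1}^{l-1}W(f_m)+\langle g,Pf_{l-1}\rangle\ \le\ \langle h,Ph\rangle\ \le\ \mu\sum_{m=0}^{l-1}W(f_m)+\mu W(g).$$
The terms with $1\le m\le l-1$ cancel, leaving $\langle g,Pf_{l-1}\rangle\le2\mu$. This is the claim, because
$$\langle g,Pf_{l-1}\rangle=\mu\langle g,wf_l\rangle=\frac{\mu\sqrt r}{N}\sum_vq(v)f_l(v)=\frac{\mu\sqrt r}{N}\cdot\frac{\mathrm E[r^{-S_l}]}{\mu^l}.\qquad\Box$$

**Proof of Theorem 3.1** Regard $r$ as a function of $\mu$, and let $\phi(\mu)=\mu r^{\beta p}$. As $r\le1$, Markov's inequality and Lemma 3.3 give
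$$\Pr[S_l\ge\beta pl]\le r^{\beta pl}\,\mathrm E[r^{-S_l}]\le\frac2{\sqrt r}\,N\phi(\mu)^l. \tag{5}$$
By Eq. 3, $\phi(\mu)\ge a^{\beta p}\mu^{1-\beta p}$, which tends to infinity with $\mu$. So the continuous function $\phi$ attains its minimum $\alpha$ on $[1,\infty)$. Its smallest minimizer $\mu_0$ depends only on $\beta$, $p$ and $\lambda$, and Eq. 5 at $\mu_0$ is the stated bound with $c=2/\sqrt{r(\mu_0)}$.

Finally, Eq. 3 gives $r(1)=1$ and $r'(1)=-1-(1-a)/(1-b)=-1/p$. Hence $\phi(1)=1$ and $\phi'(1)=1-\beta<0$, so $\alpha<1$. $\Box$

Several ingredients of this proof have earlier sources. Eq. 2 is the Poincaré inequality, and it also underlies step 2 of Kahale's proof. The idea of bounding the term $\langle h,\mathbf 1\rangle^2$ by Cauchy–Schwarz, instead of computing an eigenvalue, appears in [7, Lemma 3]. Lemma 3.2 is a two-valued form of that idea, arranged so that $r$ appears directly. Eq. 4 is the usual Feynman–Kac recursion. Huang and Li [6] also apply a Poincaré-type inequality to conditional generating functions, one time step at a time, and obtain a non-sharp exponent under a weaker hypothesis.

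What we add is the test function $h$ and the cancellation in Lemma 3.3. Replacing a vector-valued function by its pointwise length is a standard device for nonnegative kernels, but we have not seen it used for this problem. In operator language, the cancellation proves that a nonnegative matrix of numerical radius at most 1 has powers of norm at most 2. That statement is known: it follows from Berger's power inequality (see [10]), and by [4] the numerical radius of a nonnegative matrix can be computed on nonnegative vectors. We use neither result. Fan, Jiang and Sun [2] invoked the power inequality to obtain a Hoeffding bound for nonreversible chains under Eq. 1; see [6, Appendix B] for a discussion of that step.

## 4 Other bounds

Kahale deduces two more explicit estimates [8, Theorems 4.1 and 4.2] from a version of Eq. 5 with a specific prefactor [8, Eq. 4]. For reversible chains, a test function with only two terms gives exactly that version.

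**Theorem 4.1** *Under the assumptions of Theorem 3.1, suppose also that $P$ is reversible. Then, for all $\mu\ge1$ and $l\ge1$,*
$$\Pr[S_l\ge\beta pl]\le\frac{\mu-b}{a\mu-\lambda}\,N\phi(\mu)^l.$$

**Proof** For $m\ge1$, take $h=\sqrt{f_{m-1}^2+f_m^2}$. By Cauchy–Schwarz,
$$f_m(u)f_{m-1}(v)+f_{m-1}(u)f_m(v)\le h(u)h(v).$$
Sum this against the weights $\pi(u)P(u,v)$, which are now symmetric in $u$ and $v$. By Eq. 4 and Lemma 3.2,
$$2\mu W(f_m)\le\langle h,Ph\rangle\le\mu W(f_{m-1})+\mu W(f_m).$$
So $W(f_m)$ is nonincreasing in $m$. Since $f_1=1/(\mu w)$ and $w\ge r$,
$$r\|f_l\|^2\le W(f_l)\le W(f_1)\le\frac1{r\mu^2}.$$
Hence
$$\mathrm E[r^{-S_l}]=\mu^l\langle q/\pi,f_l\rangle\le\mu^lN\|f_l\|\le\frac{N\mu^l}{\mu r}.$$
As $1/(\mu r)=(\mu-b)/(a\mu-\lambda)$, the first inequality in Eq. 5 completes the proof. $\Box$

## 5 Conclusion

Kahale's bound follows from the spectral gap inequality applied to one function, together with the Cauchy–Schwarz and Markov inequalities. The two-state chain is needed only to show that the rate cannot be improved [8, Section 5]. Reversibility serves only to identify $\lambda$ with an eigenvalue of $P$ and to obtain the prefactor in Theorem 4.1.

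## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507, 1952.

[2] J. Fan, B. Jiang, and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.*, 22(139):1–35, 2021.

[3] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.*, 27(4):1203–1220, 1998. Preliminary version in FOCS 1993.

[4] M. Goldberg, E. Tadmor, and G. Zwas. Numerical radius of positive matrices. *Linear Algebra Appl.*, 12:209–214, 1975.

[5] J. Hązła and T. Holenstein. Upper tail estimates with combinatorial proofs. In *Proceedings of STACS*, pages 392–405, 2015.

[6] D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930, 2024.

[7] O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.

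[8] N. Kahale. Large deviation bounds for Markov chains. *Combin. Probab. Comput.*, 6(4):465–474, 1997. Statement and equation numbers refer to the preprint version.

[9] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14(2):958–970, 2004.

[10] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*, 13(3):289–291, 1966.

[11] S. Rao and O. Regev. A sharp tail bound for the expander random sampler. arXiv:1703.10205, 2017.
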